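# Rateless Lagrange Coded Computing: The Price of Privacy under Unknown Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider evaluating a polynomial of degree $D\ge2$ on a large batch of inputs that must stay private from any $T$ of $N$ workers. Each worker processes a fixed list of linearly coded inputs, and its progress is unknown in advance. Generalized Lagrange Coded Computing (GLCC) codes can use partial results, but a single GLCC code may need order $DT$ times the work of the GLCC code that is best in hindsight. We construct Rateless Lagrange Coded Computing (RLCC) codes that reduce this ratio to $(1+\frac1{D-1})^{D-1}<e$ when an unknown number of workers advance equally and the rest fail, and to $O((\log\log T)^2)$ under arbitrary progress.

For large degree we prove matching converses. They assume $N\ge2DT$ and a decoder that does not use the polynomial. The optimal ratio for equal progress tends to $e$ as $D$ and $T$ grow. The optimal ratio for arbitrary progress is $\Theta((\log\log T)^2)$ when $D$ is sufficiently large in terms of $T$. Without privacy, ratio $1$ is achievable in both settings.

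## I. Introduction

Coded computing protects a distributed computation against slow workers and hides its data from curious ones. Lagrange Coded Computing (LCC) [2] does both when the task is to evaluate a polynomial of degree $D$ on $M$ inputs. The GLCC codes of Zhu, Tang, Li and Chang [1] add two parameters: the number $G$ of input groups and the number $L$ of sub-responses per worker.

The sub-responses can be computed one after another, so unfinished workers also contribute. With $G=1$ and privacy against $T$ workers, any $D(M+LT-1)+1$ sub-responses suffice. This is observed in [1, Remark 5], which leaves the efficient use of partial results as a research problem.

The difficulty is the term $DTL$. The master pays for the privacy of the whole list, however little of it is processed. A short list fails when few workers respond, and a long list is wasteful when many do.

This paper asks how close one fixed protocol can come to the GLCC code whose $L$ is chosen after the workers' progress is known. The table gives the ratios for large batches, in the model of Section II.

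| | Equal progress | Arbitrary progress |
|---|---|---|
| One GLCC code | $\ge(DT+1)(1-DT/N)$ | $\ge(DT+1)(1-DT/N)$ |
| RLCC codes, every $D\ge2$ | $\le(1+\frac1{D-1})^{D-1}$ | $O((\log\log T)^2)$ |
| Any protocol, with $N\ge2DT$, $T$ large and $D$ sufficiently large | $\ge e-o(1)$ | $\Omega((\log\log T)^2)$ |

Both converses come from one reduction. On any fixed finite family of straggler patterns, as $D\to\infty$, no $T$-private protocol does better than interleaved $(T-1)$-private GLCC codes. The algebraic problem thus becomes a covering problem.

**Related Work:** The converse in [2] and the cross subspace alignment codes of [3] concern a recovery threshold fixed in advance. For linear functions, communication-efficient secret sharing and Staircase codes [4]–[6] are simultaneously optimal for every number of responding workers. Our converse shows that this property does not extend to high degree.

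The closest construction is flexible distributed matrix multiplication [7], whose authors note that it can be adapted to secure computation. Its later layers compute extra parity evaluations of earlier layers, and decoding runs backwards. We borrow the backward decoding. Our later layers instead recompute selected inputs, so each recovered value is both an output and a parity.

The thresholds of the private multi-message codes in [8] grow with the list length, as in GLCC. The rateless scheme of [9] uses feedback to cluster workers by speed. Hierarchical schemes [10], [11] split the task into separately coded layers tuned to a delay model.

The constant $e$ is familiar from randomized online bidding [12], where deterministic doubling gives $4$. Doubling the length of successive GLCC codes likewise gives ratio $4$ under equal progress. Section VI-A adapts the bidding lower bound. The dyadic decomposition in Section IV-C is standard for prefix sums [13]. Lemma 2 is a variant of the dimension bounds in [2], [14].

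Section II formulates the problem and Section III states the results. Section IV gives the codes, Section V proves the reduction, and Section VI derives the converses. Section VII concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$.

## II. Problem Formulation

A master holds $X_1,\dots,X_M\in\mathbb F_q^U$ and wants $\phi(X_1),\dots,\phi(X_M)$, where $\phi$ is a polynomial of degree at most $D$. Throughout, $D\ge2$, $T\ge1$ and $N>DT$. A *protocol* has three phases.

- **Sharing:** The master draws independent uniform noises $Z_1,\dots,Z_\varrho\in\mathbb F_q^U$. Worker $n$ receives a finite list $\widetilde X_{n,1},\widetilde X_{n,2},\dots$ of linear combinations of the inputs and noises. The scalar coefficients do not depend on $\phi$, on $U$, or on the workers' progress.
- **Computation:** Worker $n$ returns $\phi(\widetilde X_{n,1}),\phi(\widetilde X_{n,2}),\dots$ in this order.
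- **Reconstruction:** Under the *profile* $\boldsymbol\ell=(\ell_1,\dots,\ell_N)$, the master has the first $\ell_n$ results of worker $n$, or all of them if the list is shorter.

There are two requirements.

- **Privacy Constraint:** The lists of any $T$ workers are independent of the inputs.
- **Correctness Constraint:** A profile is *decodable* if the master always recovers all outputs from it, for every $U$ and every $\phi$, without using $\phi$. The decoder may be nonlinear and may know the inputs and noises.

Let $k(y)=|\{n:\ell_n\ge y\}|$, and define

$$W(\boldsymbol\ell)=\sum_{y\ge1}(k(y)-DT)^+ .$$

This is the total progress outside the $DT$ fastest workers. By [1], a GLCC code with $G=1$ that occupies a set $I$ of list positions decodes when

$$\sum_{y\in I}(k(y)-DT)\ge D(M-1)+1. \tag{1}$$

So the best such code in hindsight succeeds exactly when $W\ge D(M-1)+1$. This benchmark is nearly optimal among all protocols. By Lemmas 1 and 2, decoding requires at least $DM$ results from outside the $D(T-1)$ fastest workers.

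A profile is *uniform* if its nonzero entries are equal. A protocol is *$c$-competitive* on a class of profiles if it decodes every profile in the class with $W\ge cDM$.

Let $c_{\rm u}(D,T,N)$ be the infimum of those $c$ for which, for all large $M$, some protocol over some finite field is $c$-competitive on uniform profiles. Define $c_{\rm a}(D,T,N)$ in the same way for all profiles.

## III. Main Results and Discussions

The first theorem also covers the groups and adversaries of [1]. In that setting a sub-response is a linear combination of at most $G$ evaluations of $\phi$.

**Theorem 1.** *Let $q\ge2N$, $G\ge1$ and $\kappa=(D-1)/G$. There is one $T$-private code with the following property. For all $k\le N$ and $A\ge0$ with $k>DT+2A$, the master can decode from the first $\ell$ sub-responses of any $k$ workers, up to $A$ of whom are adversarial, whenever*

$$\ell\ \ge\ \Big(1+\frac1\kappa\Big)^{\kappa}\,\frac{(1+\kappa)M}{k-DT-2A}+4 .$$

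*In particular, $c_{\rm u}\le(1+\frac1{D-1})^{D-1}<e$.*

**Theorem 2.** *With $H=\lceil\log_2\log_2(16T)\rceil$,*

$$c_{\rm a}\le\min\{\,2H(H+1),\ (2D+5)(H+5)\,\}.$$

**Theorem 3.** *Let $N\ge2DT$.*

1. *For every $\varepsilon>0$ there is $D_0$ such that $c_{\rm u}\ge e-\varepsilon$ whenever $\min\{D,T\}\ge D_0$.*
2. *For every sufficiently large integer $\tau$ there is $D_0(\tau)$ such that $c_{\rm a}\ge(\ln\ln\tau)^2/300$ whenever $D\ge D_0(\tau)$ and either $T=\tau$ or $T\ge\tau^2$.*

To state the reduction, cut the lists into consecutive *blocks* of widths $w=(w_1,\dots,w_J)$. A *pattern* is an integer vector $p$ with

$$p_1\ge\dots\ge p_h\ge T,\qquad p_j=0\quad(j>h),$$

for some $h=h(p)\in[J]$. A profile *realizes* $p$ if, for each $j$, exactly $D(p_j-p_{j+1})$ workers return the first $j$ blocks, and the remaining workers return nothing. A protocol *serves* $p$ if it decodes every realization.

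A vector $\omega\in\mathbb R_{\ge0}^J$ *covers* $p$ if

$$\langle p,\omega\rangle:=\sum_{j=1}^J(p_j-T+1)\,\omega_j\ \ge\ 1 .$$

A *cover* of a family $\mathcal P$ is a finite collection $\Omega$ of such vectors that covers each $p\in\mathcal P$.

**Theorem 4.** *Fix $T$, a finite family $\mathcal P$ of patterns, $v\in\mathbb R_{>0}^J$ and $\eta>0$. There is $D_0$ such that the following holds for all $D\ge D_0$, all $N\ge D\max_{p}p_1$, and all $M$ and $q$. If a $T$-private protocol with block widths $w$ serves every $p\in\mathcal P$, then $\mathcal P$ has a cover $\Omega$ with*

$$\sum_{\omega\in\Omega}v\cdot\omega\ \le\ (1+\eta)\,\frac{v\cdot w}{M}.$$

*Proof.* Theorems 1 and 2 are proved in Section IV, Theorem 4 in Section V, and Theorem 3 in Section VI. ∎

*Remark 1.* The GLCC code tuned to known $k$ and $A$ needs about $(1+\kappa)M/(k-DT-2A)$ sub-responses per worker. For large $M$, Theorem 1 is therefore within the factor $(1+1/\kappa)^\kappa$ of all these codes at once. This factor is $2$ for quadratics with $G=1$, and it tends to $1$ as $G$ grows. The required field size also falls from $M+LN$ to $2N$.

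*Remark 2.* A single GLCC code with $G=1$ that works for $k=DT+1$ needs $L\ge D(M-1)+1$. At $k=N$ its ratio is then at least $(DT+1)(1-DT/N)$.

For example, take $N=50$, $D=7$, $T=3$ and large $M$, and let all workers respond. That code needs about $3.08M$ evaluations per worker. The RLCC code needs at most about $0.61M$, and the tuned GLCC code about $0.24M$. For $T=0$, the threshold of GLCC does not depend on $L$, and there is no loss.

*Remark 3.* Suppose $\omega$ covers $p$. By (1), a $(T-1)$-private GLCC code with $\omega_jM$ positions in block $j$ serves $p$, up to rounding. A cover therefore describes an interleaving of GLCC codes, and Theorem 4 is tight up to replacing $T$ by $T-1$.

*Remark 4.* The converses concern protocols without feedback in which each result is one evaluation, that is, $G=1$. Their thresholds $D_0$ come from iterated pigeonhole arguments and are very large. We do not determine the optimal ratios at a fixed small degree. Some growth of $D$ is necessary in Theorem 3(2), because Theorem 2 gives $O(\log\log T)$ for fixed $D$.

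## IV. Rateless Lagrange Coded Computing Codes

### A. Illustrative Example

Let $\phi(X)=X^2$, $M=4$, $T=1$ and $N=9$. Each list position, called a *layer*, holds an LCC code with fresh noise. The seven layers encode the inputs with indices

$$\{1,2,3,4\},\quad\{3,4\},\quad\{1,2\},\quad\{2\},\quad\{4\},\quad\{1\},\quad\{3\}.$$

The results in a layer with $B$ inputs are values of a polynomial of degree $2B$.

Suppose seven workers finish two layers. The second layer yields $X_3^2$ and $X_4^2$. These are two more values of the degree-$8$ polynomial of the first layer, so that layer can now be interpolated too. The same reasoning gives the following loads per worker.

| Responding workers | 9 | 8 | 7 | 6 | 5 | 4 | 3 |
|---|---|---|---|---|---|---|---|
| Best GLCC code in hindsight | 1 | 2 | 2 | 2 | 3 | 4 | 7 |
| One GLCC code, $L=7$ | 3 | 3 | 3 | 4 | 5 | 6 | 7 |
| RLCC code | 1 | 2 | 2 | 3 | 3 | 5 | 7 |

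In general, layer $y$ has room for about $M/y$ inputs. It takes those that are currently hardest to decode.

### B. General Description for Uniform Profiles

*Placement.* Put $R_y=\lceil M/(Gy)\rceil$ and $B_y=\min\{\lceil M/y\rceil,N\}\le GR_y$. Layer $y$ has *slots* $(y,i)$ for $i\in[B_y]$. The *demand* of slot $(y,i)$ is $(D-1)(R_y-1)+i$.

Order all slots by demand, breaking ties by $y$. Let $\mathcal S_y$ consist of the first $M$ slots among layers $1,\dots,y$, or all of them if there are fewer. Then $\mathcal S_y\setminus\mathcal S_{y-1}$ lies in layer $y$. Fill these slots with distinct inputs not held in $\mathcal S_y\cap\mathcal S_{y-1}$, and leave the rest of layer $y$ empty.

By induction, the slots of $\mathcal S_\ell$ hold distinct inputs. Each is the last occurrence of its input in the first $\ell$ layers, since a slot that leaves $\mathcal S_y$ never returns.

*Encoding and privacy.* Each layer is a GLCC code with one sub-response. Fix distinct $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_N\in\mathbb F_q$. Let $\mathcal I$ be the set of occupied slots of layer $y$, and split it into at most $G$ nonempty groups $\mathcal I_g$ of size at most $R_y$.

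Let $f_g$ be a uniformly random polynomial of degree less than $|\mathcal I_g|+T$ whose value at $\beta_i$ is the input in slot $i$, for each $i\in\mathcal I_g$. Worker $n$ receives the values $f_g(\alpha_n)$ and returns $h_y(\alpha_n)$, where

$$h_y(x)=\sum_g\phi(f_g(x))\prod_{i\in\mathcal I\setminus\mathcal I_g}(x-\beta_i).$$

The values received by any $T$ workers are independent and uniform, so the code is private. For $i\in\mathcal I$, the value $h_y(\beta_i)$ is a known nonzero multiple of the output for slot $i$. Moreover,

$$\deg h_y+1\le DT+(D-1)(R_y-1)+|\mathcal I|.$$

*Decoding.* Let $\delta=k-DT-2A$. Suppose the first $\ell$ layers contain at least $M$ slots of demand at most $\delta$. Then every input has a slot in $\mathcal S_\ell$, and all these slots have demand at most $\delta$.

Process the layers in the order $\ell,\ell-1,\dots,1$. When layer $y$ is reached, its unknown outputs are exactly those in slots of $\mathcal S_\ell$. If there are $i\ge1$ of them, then $(D-1)(R_y-1)+i\le\delta$. The master therefore has

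$$k+|\mathcal I|-i\ \ge\ \deg h_y+1+2A$$

values of $h_y$, of which at most $A$ are wrong. Reed–Solomon decoding recovers $h_y$.

*Counting slots.* Since $\delta\le N$, the number of slots of demand at most $\delta$ in layer $y$ is at least

$$\gamma(y)=\min\{M/y,\ (\delta-\kappa M/y)^+\}.$$

Let $y_1=(1+\kappa)M/\delta$ and $c=(1+1/\kappa)^\kappa$. If $y_1\le1$, then $\gamma(1)=M$ and we are done.

Otherwise, note that $\gamma$ is unimodal with maximum $M/y_1$ at $y_1$, and that $\int_0^{y_1}\gamma=M-M\ln c$. For $\ell\ge y_1$, therefore,

$$\sum_{y=1}^{\ell}\gamma(y)\ \ge\ \int_0^{\ell+1}\gamma-\frac M{y_1}\ =\ M+M\ln\frac{\ell+1}{cy_1}-\frac M{y_1}.$$

This is at least $M$ when $\ell+1\ge cy_1e^{1/y_1}$. As $y_1>1$, we have $cy_1e^{1/y_1}\le cy_1+e(e-1)<cy_1+5$. So $\ell\ge cy_1+4$ suffices, and a list of $\lceil c(1+\kappa)M\rceil+4$ layers serves all $k$ and $A$. This proves Theorem 1. ∎

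### C. Codes for Arbitrary Profiles

Let each worker alternate among $\Lambda$ lists, called *tracks*. All component codes use independent noises, so privacy is preserved.

On each track the master sees at least the profile $(\lfloor\ell_n/\Lambda\rfloor)_n$, whose value of $W$ is some $W'\ge W/\Lambda-N$. Decoding whenever $W'\ge c'DM$ therefore proves $c_{\rm a}\le\Lambda c'$.

For this reduced profile put $\delta(y)=(k(y)-DT)^+$, which is nonincreasing. Let $y^*$ be the last position with $\delta(y)>0$. Take $M\ge T$ and $y_0=\lceil M/T\rceil$, so that $Ty_0\le2M$. Both constructions contain two components.

- **(a)** A track whose position $y\le M$ holds an LCC code of $X_y$ alone. It decodes if $y^*\ge M$.
- **(b)** A GLCC code of all inputs on the positions $[y_0]$. By (1), it decodes if $\sum_{y\le y_0}\delta(y)\ge3DM$.

*First bound.* Define the *scales* $I_0=[y_0]$ and $I_j=(2^{j-1}y_0,2^jy_0]$ for $1\le j<2^H$. For $a=0,\dots,H-1$, track $a$ divides the scales into consecutive runs of $2^a$ and places a GLCC code of all inputs on each run. Track $0$ contains (b), so $\Lambda=H+1$.

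Let $W'\ge2HDM$. By (a) and (b), we may assume $y_0<y^*<M$. The scales contained in $[y^*]$ number fewer than $2^H$, and they form a prefix of length more than $y^*/2$. The sum of $\delta$ over this prefix is thus at least $HDM$. Binary expansion splits the prefix into at most $H$ runs, and one of them satisfies (1).

*Second bound.* Use one track each for (a), (b) and the code of Theorem 1 with $G=1$. Let $F$ be a polynomial of degree less than $M$ that interpolates the inputs. Any $DM$ values of $\phi\circ F$ determine the outputs.

Add tracks $a=-1,0,\dots,H$, so that $\Lambda=H+5$. For $y_0<y\le M$, position $y$ of track $a$ holds an LCC code whose inputs are $\lceil2^{-a}M/y\rceil$ values of $F$, at points used nowhere else. This code decodes if $\delta(y)\ge2^{-a}DM/y$.

Let $W'\ge(2D+5)DM$, and suppose the first three tracks fail. For large $M$ we then have $y^*<M$, $\sum_{y\le y_0}\delta(y)<3DM$, and $\delta(y)<3DM/y$ for all $y$.

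At position $y>y_0$, the best added track yields at least $\delta(y)/(2D)-2^{-H}M/y$ values of $\phi\circ F$. Since $\sum_{y_0<y\le M}1/y\le\ln T\le2^H$, the total is at least $(W'-3DM)/(2D)-M\ge DM$. This proves Theorem 2. ∎

## V. Reduction to Interleaved GLCC Codes

### A. Points and Separating Degrees

Identify each coded input with its coefficient vector in $\mathbb F_q^{M+\varrho}$, called a *point*. Points are indexed by worker and position, and zero vectors are deleted. Let $x_m$ be the unit vector corresponding to $X_m$. A *form* is a homogeneous polynomial over the algebraic closure of $\mathbb F_q$.

For a nonzero vector $u$, let $s(u;S)$ be the least degree of a form that vanishes on $S$ but not at $u$, or $\infty$ if there is none. This quantity is monotone in $S$. Multiplying forms gives

$$s(u;S\cup S')\le s(u;S)+s(u;S'). \tag{2}$$

Evaluation at a point is a linear functional on the forms of degree $d$. Let $r_d(S)$ be the rank of these functionals over $S$. Let $\mathrm{cl}_d(S)$ be the set of vectors whose functional lies in their span. Thus $u\in\mathrm{cl}_d(S)$ exactly when $s(u;S)>d$.

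**Lemma 1.** *(i) For any $T$ workers, some linear form vanishes on their points and takes any prescribed values at $x_1,\dots,x_M$. (ii) If $S$ is the set of points returned in a decodable profile, then $s(x_m;S)>D$ for all $m$.*

*Proof.* By privacy, the span of the points of $T$ workers meets the span of the $x_m$ only in $0$. This gives (i).

If (ii) fails, some form $\psi$ of degree $D$ vanishes on $S$ but not at $x_m$. By linear algebra it can be chosen over $\mathbb F_q$. Take $U=M+\varrho$, and let the inputs and noises be the unit vectors. Then $\phi=\psi$ and $\phi=0$ give the same results but different outputs. ∎

**Lemma 2.** *Let $Y$ and $F$ be sets of points, where $F$ is held by at most $d(T-1)$ workers. If $\mathrm{cl}_d(Y)$ contains $M'$ of the $x_m$, then $r_d(Y\cup F)-r_d(F)\ge dM'$.*

*Proof.* Split those workers into $d$ possibly empty groups of size at most $T-1$. Let $C_i$ be the space of linear forms vanishing on the points of group $i$. By Lemma 1(i), choose $c_i\in C_i$ equal to $1$ at every $x_m$. Also choose a subspace $V_i\subseteq C_i$ of dimension $M'$ on which evaluation at the $M'$ given vectors is injective.

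Suppose $c_i(u)\ne0$ at a point $u$. Lemma 1(i), applied to group $i$ and the owner of $u$, gives $c'\in C_i$ that equals $1$ at every $x_m$ and vanishes at $u$. Then $c_i-c'$ vanishes at every $x_m$ but not at $u$. A generic combination of such forms is a form $z_i\in C_i$ that vanishes at every $x_m$ and is nonzero at every point where $c_i$ is nonzero.

For $\xi_i\in V_i$, consider

$$\psi=\sum_{i=1}^d c_1\cdots c_{i-1}\,\xi_i\,z_{i+1}\cdots z_d .$$

This form vanishes on $F$. Suppose it also vanishes on $Y$, and let $i$ be the largest index with $\xi_i\ne0$. Then $\psi=\chi z_{i+1}\cdots z_d$ for a form $\chi$ with $\chi(x_m)=\xi_i(x_m)$ for all $m$.

By the choice of the $z_j$, the form $\chi c_{i+1}\cdots c_d$ also vanishes on $Y$, and hence on $\mathrm{cl}_d(Y)$. This forces $\xi_i=0$, a contradiction. So the forms vanishing on $F$ restrict to a space of dimension at least $dM'$ on $Y$. ∎

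**Lemma 3.** *If $r_a(S)=|S|$ and $u$ is parallel to no point of $S$, then $s(u;S)\le a+1$.*

*Proof.* We may assume $u\in\mathrm{cl}_a(S)$. Choose $u'\in S$ with a nonzero coefficient in the expansion of the functional of $u$. Some form of degree $a$ is $1$ at $u'$ and $0$ on the rest of $S$, and it is nonzero at $u$. Multiply it by a linear form that vanishes at $u'$ but not at $u$. ∎

We also use a consequence of the Efron–Stein inequality [15]. If changing one of $n$ independent variables changes a function by at most $b$, then its variance is at most $nb^2$.

### B. Proof of Theorem 4

We sort the points by the patterns under which their results are determined by the returned results. The resulting classes are nearly independent, and each obeys the counting condition of a GLCC code.

Let $P=|\mathcal P|$, $\bar p=\max_pp_1$ and $L=\sum_jw_j$. Constants in $O(\cdot)$ depend only on $T$, $\mathcal P$ and $v$. Let $\epsilon$ be a small negative power of $2$.

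The vector $(1,0,\dots,0)$ covers every pattern. We may therefore assume $v\cdot w\le v_1M$, so that $L=O(M)$.

**Step 1: Cleaning the lists.** For a point $u$, let $\nu(u)=s(u;S)$, where $S$ consists of the earlier points of the same worker. Step 2 defines a function $\Psi(a)>a$ that depends only on $\epsilon$ and $\mathcal P$.

Iterate $\Psi$ from $1$ to obtain $\epsilon^{-2}$ disjoint intervals $(a,\Psi(a)]$. One of them contains $\nu(u)$ for at most $\epsilon^2NL$ points. Fix this interval. Call $u$ *good* if $\nu(u)\le a$, *bad* if $a<\nu(u)\le\Psi(a)$, and *redundant* otherwise. Write $\bar S$ for the good points of $S$.

The good points of one worker are independent in degree $a$, so Lemma 3 applies to them. For $d\le\Psi(a)$, deleting the redundant points from a union of list prefixes does not change its closure $\mathrm{cl}_d$.

**Step 2: Choosing stable scales.** A *$(p,t)$-sample* is formed as follows. For each $j$, draw $t(p_j-p_{j+1})$ workers independently and uniformly, and take their first $j$ blocks.

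For such a sample $S$, put $\sigma(u;S)=s(u;S^\circ)/t$, where $S^\circ$ consists of the points of $\bar S$ not parallel to $u$. Let

$$\mu_{p,t}(u)=\min\{1,\ \mathbb E\,\sigma(u;S)\}.$$

By (2), $\mu_{p,2t}\le\mu_{p,t}$. By (2) and Lemma 3, changing one sampled worker changes $t\sigma$ by at most $a+1$. Hence $\operatorname{Var}\sigma\le\bar p(a+1)^2/t$.

Consider triples $t_0$, $t_1=t_0/\epsilon^2$, $t_2=2^Pt_1$. The first triple starts at the least power of $2$ that is at least $\bar p(a+1)^2/\epsilon^4$. Each later triple starts where the previous one ends. Let $\Psi(a)$ be the end of triple number $P/\epsilon^3$.

The sum $\sum_{p,u}\mu_{p,t}(u)$ lies in $[0,PNL]$ and is nonincreasing along powers of $2$. Over one of these triples it falls by at most $\epsilon^3NL$. Fix that triple. Then all but $\epsilon^2NL$ points are *stable*, meaning that $\mu_{p,t_0}(u)-\mu_{p,t_2}(u)\le\epsilon$ for every $p$. Note that $t_2$ is bounded in terms of $\epsilon$ and $\mathcal P$ alone.

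Draw independent $(p,t_i)$-samples $S_p^i$ for all $p\in\mathcal P$ and $i=0,1,2$. Define

$$\mathcal X_p=\mathrm{cl}_{(1-6\epsilon)t_0}(\bar S_p^0).$$

For a fixed stable point $u$, each of the following implications fails with probability $O(\epsilon^2)$:

$$u\in\mathcal X_p\ \Longrightarrow\ u\in\mathrm{cl}_{(1-9\epsilon)t_1}(\bar S_p^1), \tag{3}$$

$$u\notin\mathcal X_p\ \Longrightarrow\ \sigma(u;S_p^2)\le1-3\epsilon. \tag{4}$$

Indeed, by Chebyshev's inequality and stability, the three numbers $\min\{1,\sigma(u;S_p^i)\}$ are within $3\epsilon$ of each other with probability $1-O(\epsilon^2)$. This gives (4). It also gives (3), unless $\bar S_p^0$ contains a point parallel to $u$ and $\bar S_p^1$ does not. That event has probability $\pi(1-\pi)^{t_1/t_0}\le\epsilon^2$ for some $\pi\in[0,1]$.

**Step 3: Separating the types.** The *type* of a point $u$ is $\{p:u\in\mathcal X_p\}$. A subscript $\mathcal Q\subseteq\mathcal P$ selects the points of type $\mathcal Q$ from a set.

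Draw $f=(1-10\epsilon)t_1(T-1)$ further independent workers, and let $F$ be their good points. Put

$$Y=F\cup\bigcup_p(\bar S_p^1\cup\bar S_p^2),\qquad \Delta_d=\sum_{\mathcal Q}r_d(Y_{\mathcal Q})-r_d(Y).$$

Then $|Y|=O(t_1L)$.

Let $g_p$ be a generic form of degree $(1-6\epsilon)t_0$ vanishing on $\bar S_p^0$. The points at which it vanishes are exactly those in $\mathcal X_p$. So $\prod_{p\notin\mathcal Q}g_p$ is nonzero exactly at the points whose type is contained in $\mathcal Q$. Raise its degree to $Pt_0$ using a linear form that vanishes at no point.

Now multiply each of these products by all forms of degree $d-Pt_0$. When the types are ordered by size, the evaluation matrix on $Y$ is block triangular. Hence $r_d(Y)\ge\sum_{\mathcal Q}r_{d-Pt_0}(Y_{\mathcal Q})$, and

$$\Delta_d\le\sum_{\mathcal Q}\big(r_d(Y_{\mathcal Q})-r_{d-Pt_0}(Y_{\mathcal Q})\big).$$

Summed over $(1-10\epsilon)t_1<d\le(1-9\epsilon)t_1$, the right side telescopes to at most $Pt_0|Y|$. We can therefore fix $d$ in this range with $\mathbb E\Delta_d=O(\epsilon t_1L)$.

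The number $\Delta_d$ is the dimension of the kernel of the addition map on the direct sum of the spans of the $Y_{\mathcal Q}$. It cannot increase when $Y$ is replaced by a subset. Apply this to $Y'=(Y\cap\mathcal X_p)\cup\bar S_p^1$, and use $r_d(\bar S_p^1)\le\sum_{\mathcal Q}r_d(\bar S^1_{p,\mathcal Q})$. This gives

$$\sum_{\mathcal Q\ni p}\big(r_d(Y_{\mathcal Q})-r_d(\bar S^1_{p,\mathcal Q})\big)\le\Delta_d+r_d(Y')-r_d(\bar S_p^1).$$

The last difference is at most the number of points of $Y$ that violate (3). Points of $\bar S_p^1$ cannot violate it, and the other samples in $Y$ are independent of $S_p^0$ and $S_p^1$. The expected number of violations is thus $O(\epsilon^2t_1L)$. Every term on the left is nonnegative, so

$$\mathbb E\,r_d(Y_{\mathcal Q})\le\mathbb E\,r_d(\bar S^1_{p,\mathcal Q})+O(\epsilon t_1L)\qquad(p\in\mathcal Q). \tag{5}$$

**Step 4: Most inputs are carried by a single type.** Let $\mathcal M_{\mathcal Q}=\{m:x_m\in\mathrm{cl}_d(Y_{\mathcal Q})\}$. We claim that for every $p$,

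$$\mathbb E\,\Big|[M]\setminus\bigcup_{\mathcal Q\ni p}\mathcal M_{\mathcal Q}\Big|=O(\epsilon M). \tag{6}$$

By Lemma 1(i) and (2), adding one worker raises $s(x_m;\cdot)$ by at most $1$.

A uniformly random realization of $p$ splits into $\lfloor D/t_2\rfloor$ parts and fewer than $t_2\bar p$ other workers. Each part is a $(p,t_2)$-sample conditioned on its workers being distinct. Lemma 1(ii) and (2) give

$$\mathbb E\,s(x_m;S_p^2)\ge\Big(1-\frac{(t_2\bar p)^2}{N}\Big)\frac{D-t_2\bar p}{\lfloor D/t_2\rfloor}\ge(1-\epsilon/2)\,t_2$$

once $D\ge D_0$. This is the only place where $D$ must be large.

The variance is at most $\bar pt_2$. So $s(x_m;S_p^2)>(1-\epsilon)t_2$ for all but an expected $O(\epsilon M)$ inputs. Since $t_2\le\Psi(a)$, this inequality survives the deletion of redundant points.

Put $d'=(1-2\epsilon)t_2$. Let $E$ consist of the bad points of $S_p^2$ and those $u\in\bar S_p^2\setminus\mathcal X_p$ with $t_2\sigma(u;S_p^2)\ge d'$.

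To bound $E$, replace the draw that supplied $u$ by a fresh draw. The resulting sample is independent of $u$, and $t_2\sigma$ changes by at most $a+1<\epsilon t_2$. Hence (4) gives $\mathbb E|E|=O(\epsilon^2t_2L)$. By Lemma 2 with empty $F$, at most $|E|/(\epsilon t_2)$ inputs have $s(x_m;E)>\epsilon t_2$.

By (2), all but an expected $O(\epsilon M)$ inputs therefore satisfy $x_m\in\mathrm{cl}_{d'}(\bar S_p^2\setminus E)$. For such an input, take a minimal $K\subseteq\bar S_p^2\setminus E$ with $x_m\in\mathrm{cl}_{d'}(K)$. No two points of $K$ are parallel. Each has a nonzero coefficient in the expansion of the functional of $x_m$.

Suppose $u\in K\setminus\mathcal X_p$. As $u\notin E$, some form of degree $d'-1$ vanishes on $K\setminus\{u\}$ but not at $u$. By privacy, some linear form vanishes at $x_m$ but not at $u$. Their product contradicts the expansion.

Thus $K\subseteq Y\cap\mathcal X_p$. This set is the union of the $2^{P-1}$ sets $Y_{\mathcal Q}$ with $p\in\mathcal Q$, and $d'\ge2^{P-1}d$. By (2), one of them has $s(x_m;Y_{\mathcal Q})>d$. This proves (6).

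**Step 5: Bounding what a type can carry.** Lemma 2 and (5) give, for $p\in\mathcal Q$,

$$d\,\mathbb E|\mathcal M_{\mathcal Q}|\le\mathbb E\,r_d(\bar S^1_{p,\mathcal Q})-\mathbb E\,r_d(F_{\mathcal Q})+O(\epsilon t_1L). \tag{7}$$

The types depend only on the samples $S^0_p$, $p\in\mathcal P$. We may therefore compute both expectations from one sequence of independent workers. Let $B_{i,j}$ be the good points of type $\mathcal Q$ in block $j$ of the $i$-th worker. Index sets denote unions, and $r_d(S\mid S')=r_d(S\cup S')-r_d(S')$. Define

$$\lambda_{\mathcal Q,j}=\mathbb E\,r_d\big(B_{f+1,j}\ \big|\ B_{[f],[j]}\cup B_{f+1,[j-1]}\big).$$

These numbers do not depend on $p$, and $\sum_{\mathcal Q}\lambda_{\mathcal Q,j}\le w_j$.

Represent $\bar S^1_{p,\mathcal Q}$ by the sets $B_{i,j}$ with $i\le t_1p_j$, and $F_{\mathcal Q}$ by those with $i\le f$. Both contain $B_{[f],[h]}$, where $h=h(p)$.

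Extend this common part to $\bar S^1_{p,\mathcal Q}$ one worker at a time, adding each worker's blocks in order. By submodularity, each new $B_{i,j}$ adds expected rank at most $\lambda_{\mathcal Q,j}$.

Alternatively, extend it to $F_{\mathcal Q}$ one block index at a time. When $B_{i,j}$ is added, everything already present lies in $B_{[f+1]\setminus\{i\},[j]}\cup B_{i,[j-1]}$. By submodularity and symmetry, it adds expected rank at least $\lambda_{\mathcal Q,j}$.

The difference of expectations in (7) is consequently at most

$$\sum_{j\le h}(t_1p_j-f)\lambda_{\mathcal Q,j}-\sum_{j>h}f\lambda_{\mathcal Q,j}=t_1\langle p,\lambda_{\mathcal Q}\rangle+O(\epsilon t_1L).$$

Divide by $t_1$, and use $d\ge(1-10\epsilon)t_1$ and $L=O(M)$. For some constant $C$,

$$\mathbb E|\mathcal M_{\mathcal Q}|\le\langle p,\lambda_{\mathcal Q}\rangle+C\epsilon M\qquad(p\in\mathcal Q). \tag{8}$$

**Step 6: Extracting a cover.** Let $\pi_{\mathcal Q}=\mathbb E|\mathcal M_{\mathcal Q}|/M$, and discard the types with $\pi_{\mathcal Q}<\sqrt\epsilon$. For the others, put

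$$\omega_{\mathcal Q}=\frac{\lambda_{\mathcal Q}}{(1-C\sqrt\epsilon)\,\pi_{\mathcal Q}M}.$$

By (8), $\omega_{\mathcal Q}$ covers every $p\in\mathcal Q$.

Choose $m\in[M]$ uniformly, and let $\Omega$ consist of the retained $\omega_{\mathcal Q}$ with $m\in\mathcal M_{\mathcal Q}$. By (6), $\Omega$ is a cover with probability $1-O(\sqrt\epsilon)$. Also

$$\mathbb E\sum_{\omega\in\Omega}v\cdot\omega\le\frac{v\cdot w}{(1-C\sqrt\epsilon)M}.$$

Some cover therefore costs at most $(1+O(\sqrt\epsilon))\,v\cdot w/M$. Taking $\epsilon$ small proves Theorem 4. ∎

## VI. Converse Bounds

We first reduce the privacy level to a fixed value $\tau$. Suppose $T=\tau$ or $T\ge\tau^2$, and put $g=\lfloor T/\tau\rfloor$. Then $g\tau\le T\le g(\tau+1)$.

Merge disjoint groups of $g$ workers by interleaving their lists. This gives a $\tau$-private protocol with at least $2D\tau$ workers. If all widths are multiples of $g$, a realization of $p$ corresponds to an original profile with

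$$W\ge D\sum_{j\le h(p)}(p_j-\tau-1)\,w_j. \tag{9}$$

That profile is uniform if $p_1=\dots=p_{h(p)}$. Below we apply Theorem 4 to the merged protocol, with $\tau$ in place of $T$, and let $M\to\infty$.

### A. Uniform Profiles

Fix integers $b,J\ge2$. Put $\beta=1+1/b$ and $R_h=b^h(b+1)^{J-h}$ for $h\in[J]$, and take $\tau\ge R_1$. Pattern number $h$ has $p_j=\tau-1+R_h$ for $j\le h$ and $p_j=0$ afterwards.

By (9), a $c$-competitive protocol serves all these patterns for suitable widths with

$$w_1+\dots+w_h=(1+o(1))\,\frac{cM}{R_h-2}.$$

Take $v_j=\sum_{h\ge j}R_h$. Theorem 4 gives a cover of cost at most $(1+\eta)cJ/(1-2b^{-J})+o(1)$.

For a vector $\omega$, write $\alpha_h=\sum_{j\le h}\omega_j$. If $\omega$ covers pattern $h$, then

$$R_h\alpha_h-(\tau-1)(\alpha_J-\alpha_h)\ge1.$$

Hence $\alpha_J\ge1/R_h$ and $\alpha_h\ge\zeta\alpha_J$, where $\zeta=(\tau-1)/(\tau-1+R_1)$.

Assign each pattern to one vector that covers it. If $h'$ and $h''$ are the first and last indices assigned to $\omega$, then

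$$v\cdot\omega=\sum_hR_h\alpha_h\ \ge\ \zeta\sum_{h\ge h'}\frac{R_h}{R_{h''}}\ =\ \zeta b\big(\beta^{h''-h'+1}-\beta^{h''-J}\big).$$

We have $\beta^k\ge ek\ln\beta$ for all $k$. The lengths $h''-h'+1$ sum to at least $J$, and the indices $h''$ are distinct. So the cover costs at least $\zeta b\,(eJ\ln\beta-b-1)$. It follows that

$$\frac{(1+\eta)\,c}{1-2b^{-J}}\ \ge\ \zeta\Big(e\,b\ln(1+1/b)-\frac{b(b+1)}J\Big).$$

Choose $b$, then $J$, then $\tau$ large, and choose $\eta$ small. This proves Theorem 3(1). ∎

### B. Arbitrary Profiles

Put $\rho=J^2$ and $B=16\rho^{J+1}$, where $J$ is the largest integer for which $B^2\le\tau-1$. Then $\ln J=(1+o(1))\ln\ln\tau$. Let $v_j=B\rho^{-j}$.

Take all $h\in[J]$ and all integers $\delta_1\ge\dots\ge\delta_h\ge1$ for which the numbers $\theta_j=\delta_j/v_j$ satisfy

$$\theta_j\le1,\qquad\sum_{j\le h}\theta_j\ge1.$$

Each choice defines a pattern with $p_j=\tau+1+\delta_j\le2\tau$ for $j\le h$. Let $\mathcal P$ be this family.

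By (9), a $c$-competitive protocol serves $\mathcal P$ with widths $w_j=(1+o(1))cM/v_j$. We may assume $c\le J/2-1$, since otherwise the claim is immediate. Theorem 4 with $\eta=1/J$ gives a cover of cost at most $(c+1)J\le\rho/2$. Remove the vectors that cover nothing.

*Each vector has an endpoint.* Let $\mathrm{end}(\omega)$ be the least $h(p)$ among the patterns covered by $\omega$. Since $\delta_j+2\le3\theta_jv_j$, the covering inequality for that pattern gives

$$(\tau-1)\sum_{j>\mathrm{end}(\omega)}\omega_j\le3\,v\cdot\omega\le3\rho .$$

For any $p\in\mathcal P$, the blocks after $\mathrm{end}(\omega)$ thus contribute at most $(3B/\rho)\cdot3\rho/(\tau-1)\le1/2$ to $\langle p,\omega\rangle$. Consequently, if $\omega$ covers $p$, then

$$\mathrm{end}(\omega)\le h(p)\quad\text{and}\quad(v\cdot\omega)\max_{j\le\mathrm{end}(\omega)}\theta_j\ge\frac16 . \tag{10}$$

*A pattern that avoids the cover.* Define

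$$a_j=1+\sum_{\omega:\ \mathrm{end}(\omega)=j}v\cdot\omega,\qquad b_{i,h}=\max_{i\le j\le h}a_j .$$

The $a_j$ lie in $[1,\rho]$, and their mean $\bar a$ is at most $c+2$.

Fix $h$, and set $\delta_i=\lfloor v_i/(8b_{i,h})\rfloor$ for $i\le h$. These integers are positive and nonincreasing, and

$$\frac1{16\,b_{i,h}}\le\theta_i\le\frac1{8\,b_{i,h}}.$$

A vector with endpoint $j\le h$ has $(v\cdot\omega)\max_{i\le j}\theta_i\le1/8$. So no vector satisfies (10), and this choice cannot belong to $\mathcal P$. Hence $\sum_{i\le h}\theta_i<1$. Summing over $h$ gives

$$\sum_{1\le i\le h\le J}\frac1{b_{i,h}}\le16J. \tag{11}$$

*Averaging.* Let $n(x)=|\{j:a_j>x\}|$. For $x\ge2\bar a$, at least $J/2$ indices have $a_j\le x$, and they form at most $n(x)+1$ runs. So at least $J^2/(8(n(x)+1))$ pairs have $b_{i,h}\le x$.

Using $1/b=\int_b^\infty x^{-2}\,dx$ in (11), and $\int_0^\infty n(x)\,dx=J\bar a$, we obtain

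$$\int_{2\bar a}^{J\bar a}\frac{dx}{(n(x)+1)\,x^2}\le\frac{128}J,\qquad\int_{2\bar a}^{J\bar a}(n(x)+1)\,dx\le2J\bar a .$$

The Cauchy–Schwarz inequality now gives $\ln^2(J/2)\le256\,\bar a\le256(c+2)$. For large $\tau$, this implies $c\ge(\ln\ln\tau)^2/300$, which proves Theorem 3(2). ∎

## VII. Conclusion

One private code can come within a factor $e$ of every tuned GLCC code when the number of responding workers is unknown, and within $O((\log\log T)^2)$ when their progress is arbitrary. In the model of Section II with $N\ge2DT$, the first bound is asymptotically exact as $D$ and $T$ grow. The second has the optimal order when $D$ is sufficiently large in terms of $T$.

Two questions remain open at fixed degree. One is whether $(1+\frac1{D-1})^{D-1}$ is the optimal ratio for uniform profiles as $T\to\infty$. The other is whether the ratio for arbitrary profiles is already unbounded for $D=2$.
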